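# Time-Averaged Drift Approximations are Inconsistent at Almost Every Parameter of Drift Diffusion Models with Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-averaged drift approximation (TADA) fits a drift diffusion model by replacing the drift of each trial with its average up to the response. Liu, Fengler, Frank and Harrison proved that TADA overestimates the drift in a model with one boundary and one fixed saccade. For two boundaries they gave simulations and left the limit of the estimator unknown. We find this limit and prove a dichotomy. If the drift is an intercept plus a linear function of bounded covariates, then either the covariates are constant within every trial, or TADA is inconsistent at almost every parameter value. We also prove inconsistency almost everywhere for the attentional drift diffusion model, with no distributional assumption on the fixations. We extend the overestimation theorem to all positive covariates with nonincreasing running average and to two boundaries, and show that in general the bias takes both signs. Finally, as the number of fixations per trial grows, TADA recovers the mean drift, the boundaries and the starting point, but multiplies the attentional effect by an explicit factor greater than one. For a centered starting point, the sharp upper bound on this factor is twice Catalan's constant, 1.83….

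## 1. Introduction

A **drift diffusion model (DDM)** describes a choice between two alternatives as the exit of noisy evidence from an interval (Ratcliff, 1978). Measuring evidence from its starting point and in units of the noise, we write

$$
dX(t)=\mu(t)\,dt+dW(t),\qquad X(0)=0,\qquad \tau=\inf\{t>0:X(t)\notin(-a,b)\},\tag{1}
$$

where $W$ is a Brownian motion and $a,b>0$. The response time is $\tau$ and the choice is $C=X(\tau)\in\{-a,b\}$. The pair $(a,b)$ encodes both the boundary separation $L=a+b$ and the starting point.

For constant drift, the **first passage time density (FPTD)** is a classical series (Navarro and Fuss, 2009). When the drift follows a covariate such as gaze, it must be computed numerically on each trial (Liu et al., 2025). Many studies avoid this cost by inserting a time-averaged drift into the constant-drift formula (Cavanagh et al., 2014; Lombardi and Hare, 2021; Lupkin and McGinty, 2023).

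Liu et al. (2026) named this shortcut TADA and showed that it can be inconsistent. Their Theorem 4.2 concerns one boundary ($a=\infty$) and the drift $\mu\mathbf 1_{[0,T]}(t)$. It states that the estimator converges to a limit

$$
\widetilde\mu>\max\{\mu,b/T\}.\tag{2}
$$

To our knowledge, this is the only theorem on the large-sample behavior of TADA. Its proof uses closed-form passage probabilities, which are unavailable with two boundaries and random fixations.

In this paper we treat those models directly.

1. We determine the limit of the estimator (Theorem 4.1) and prove inconsistency at almost every parameter value, both for arbitrary time-varying covariates and for the attentional DDM (Theorems 4.2 and 4.3).
2. We give a criterion for the direction of the bias that contains (2) as a special case (Theorem 4.5).
3. We compute the bias of the attentional DDM in the limit of many fixations, with all four parameters fitted (Theorem 4.7).

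## 2. Attentional Drift Diffusion Models

In the **attentional drift diffusion model (aDDM)** of Krajbich et al. (2010), two options have ratings $r_A$ and $r_B$. The drift is $\kappa(r_A-\eta r_B)$ while A is fixated and $\kappa(\eta r_A-r_B)$ while B is fixated. Code the fixation by a right-continuous process $s(t)$, equal to $1$ for A and $-1$ for B. With $D=r_A-r_B$ and $R=r_A+r_B$,

$$
\mu(t)=\theta_1D+\theta_2Rs(t),\qquad \theta_1=\tfrac12\kappa(1+\eta),\quad\theta_2=\tfrac12\kappa(1-\eta).\tag{3}
$$

We call $\theta_2$ the attentional effect. We assume that the ratings take finitely many values and that, with positive probability, $DR\neq0$ and $s$ is not constant.

We also study the regression model

$$
\mu(t)=m+\delta^\top v(t),\tag{4}
$$

where $v$ is a vector of covariates. For $v=s$, this is the model with alternating drifts $m\pm\delta$ simulated in Section 5.2 of Liu et al. (2026).

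Both models have the form $\mu(t)=\theta^\top z(t)$. Throughout, $z$ is a measurable process, bounded by a constant and independent of $W$. We assume that no nonzero vector $\xi$ satisfies $\xi^\top z(t)=0$ for almost every $t$ almost surely. Trials are independent and identically distributed.

## 3. Time-averaged Drift Approximation

Write $\bar z(t)=t^{-1}\int_0^tz(q)\,dq$ for the running average of a process. Let $f_m(t,c)$ be the FPTD for constant drift $m$, so that $f_m(t,c)=e^{mc-m^2t/2}f_0(t,c)$. The **time-averaged drift approximation (TADA)** assigns to a trial the value $f_\alpha(\tau,C)$ with $\alpha=\theta^\top\bar z(\tau)$.

The logarithm of this value is quadratic in $\theta$. For given boundaries, the TADA estimator from $n$ trials is therefore

$$
\widehat\theta_n=\Big(\sum_{i=1}^n\tau_i\,\bar z_i(\tau_i)\bar z_i(\tau_i)^\top\Big)^{-1}\sum_{i=1}^nC_i\,\bar z_i(\tau_i).\tag{5}
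$$

The same formula holds for one boundary, with $C_i=b$.

## 4. Mathematical Analysis

Except in Section 4.3, both boundaries are finite. We write $\mathbb E_m$ for expectation under constant drift $m$, and $K$ for a finite constant that may change from line to line.

### 4.1. Preliminaries

We use the two classical series (Navarro and Fuss, 2009)

$$
\Theta(x,t)=\sum_{j\in\mathbb Z}\frac{x+2jL}{\sqrt{2\pi t^3}}e^{-\frac{(x+2jL)^2}{2t}}
=\frac{\pi}{L^2}\sum_{j\ge1}j\sin\Big(\frac{j\pi x}{L}\Big)e^{-\frac{j^2\pi^2t}{2L^2}}.\tag{6}
$$

For constant drift $m$ and starting point $x\in(-a,b)$, the FPTDs on the two boundaries are

$$
g_b(t,x)=e^{m(b-x)-m^2t/2}\,\Theta(b-x,t),\qquad g_{-a}(t,x)=e^{-m(a+x)-m^2t/2}\,\Theta(a+x,t).
$$

Thus $f_m(t,c)=g_c(t,0)$. These formulas define $g_c$ for every real $x$. Each $g_c$ solves $\partial_tg=m\partial_xg+\frac12\partial_x^2g$ and vanishes at $x=-a$ and $x=b$.

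Put $\lambda=\pi^2/(8L^2)$. Using the first series for $t\le1$ and the second for $t\geq 1$ gives

$$
|\partial_x^kg_c(t,x)|\le Kt^{-1-k/2}e^{-2\lambda t},\qquad k=0,1,2,\tag{7}
$$

for $m$ and $x$ in bounded sets. If $|x|\le\frac12\min(a,b)$, the power of $t$ can be omitted.

To survive one unit of time, the Brownian increment must fall in an interval of length $L$. Hence, for every $\theta$,

$$
\mathbb P(\tau>j\mid z)\le\rho^j\quad(j=0,1,\dots),\qquad \rho=\mathbb P(|W(1)|<L/2)<1.\tag{8}
$$

In particular, $\mathbb E[W(\tau)\mid z]=0$.

The first theorem identifies the pseudo-true parameter, in the spirit of White (1982). Its proof is in Appendix A.

**Theorem 4.1.** *Let $H=\mathbb E[\tau\bar z(\tau)\bar z(\tau)^\top]$ and $\beta(\theta)=\mathbb E[\bar z(\tau)W(\tau)]$.*

1. *The matrix $H$ is positive definite, and almost surely $\widehat\theta_n\to\widetilde\theta=\theta+H^{-1}\beta(\theta)$.*
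2. *The function $\beta$ is real analytic. So is $\theta\mapsto\mathbb E[\Phi]$ for every $\Phi=\Phi(z,\tau,C)$ with $|\Phi|\le K(1+\tau)$, and*
$$
\partial_{\theta_j}\mathbb E[\Phi]=\mathbb E\Big[\Phi\int_0^\tau z_j\,dW\Big].\tag{9}
$$
3. *If $\beta(\theta)\ne0$, then TADA is also inconsistent when $(a,b)$ is fitted jointly with $\theta$.*

For given boundaries, TADA is therefore consistent exactly on the closed set $\mathcal N=\{\theta:\beta(\theta)=0\}$. A nonzero real analytic function on a connected open set vanishes only on a Lebesgue null set. So $\mathcal N$ is either null or the whole parameter space.

### 4.2. Inconsistency of the TADA Estimator

Call $v$ *static* if, almost surely, $v(t)$ agrees for almost every $t$ with a constant, which may depend on the trial. Put $\psi(t)=\mathbb E|\bar v(t)|^2$.

**Theorem 4.2.** *Consider model (4).*

1. *If $v$ is static, TADA is consistent at every $(m,\delta)$. Otherwise, $\mathcal N$ is null for almost every $(a,b)$.*
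2. *If $\psi(t_0)<\liminf_{t\downarrow0}\psi(t)$ for some $t_0$, then $\mathcal N$ is null for every $(a,b)$.*
3. *Suppose that $v$ is scalar and right-continuous at $0$, and that $\mathcal N$ is null. For every $\delta$ outside a discrete set, the bias $\widetilde\delta-\delta$ takes both signs as $m$ varies.*

Parts 2 and 3 apply to $v=s$ whenever a saccade has positive probability, because then $\psi(0+)=1$ and $\psi(t)<1$ for large $t$. By continuity, part 3 also shows that $\mathcal N$ is then nonempty. Inconsistency at almost every parameter therefore cannot be improved to inconsistency at every parameter.

The aDDM has no free intercept, so it needs a separate argument.

**Theorem 4.3.** *Consider the aDDM (3), with any joint law of ratings and fixations allowed in Section 2, and fix $L$. For $b=L/2$, and for every $b$ outside a discrete subset of $(0,L)$, TADA is inconsistent at almost every $(\kappa,\eta)$.*

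The difficulty is that the biases from different covariate paths might cancel. We rule this out using the following lemma. It is a boundary sensitivity formula of the kind studied, for one boundary, by Borovkov and Downes (2010), Liang and Borovkov (2024) and Liang (2026). We need the explicit kernel for two boundaries.

Put $n_0=\partial_x\Theta(0,\cdot)$ and $n_1=-\partial_x\Theta(L,\cdot)$. For $0<q<t$, define

$$
\begin{aligned}
k^+(q,t)&=q\,[\Theta(b,q)n_0(t-q)-\Theta(a,q)n_1(t-q)],\\
k^-(q,t)&=q\,[\Theta(a,q)n_0(t-q)-\Theta(b,q)n_1(t-q)],\\
k_m(q,t)&=e^{-m^2t/2}\,[e^{mb}k^+(q,t)-e^{-ma}k^-(q,t)].
\end{aligned}
$$

By (6), $(n_0-n_1)(t)=2\pi^2L^{-3}\sum_{j\text{ even}}j^2e^{-j^2\pi^2t/(2L^2)}>0$. Together with (7), this gives

$$
k^++k^->0,\qquad |k^\pm(q,t)|\le Kq(t-q)^{-3/2}e^{-2\lambda t}.\tag{10}
$$

**Lemma 4.4.** *Let $w$ and $\phi$ be bounded, measurable, deterministic functions, with $q|\phi(t)-\phi(q)|\le K(t-q)$ for $0<q<t$. Then*

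$$
\mathbb E_m\Big[\phi(\tau)\int_0^\tau w\,dW\Big]=\iint_{q<t}k_m(q,t)\,\bar w(q)\,[\phi(q)-\phi(t)]\,dq\,dt.
$$

The running average of any bounded function satisfies the condition on $\phi$.

*Proof of Lemma 4.4.* By (10) and dominated convergence, we may replace $\phi(t)$ by $\phi(\max(t,\varepsilon))$. So assume that $\phi$ is Lipschitz. The expectation of $\phi(t+\tau)$ from starting point $x$ is

$$
U(t,x)=\phi(t)+\sum_c\int_0^\infty[\phi(t+\zeta)-\phi(t)]\,g_c(\zeta,x)\,d\zeta.
$$

By (7), $U$ and $U_x$ are bounded and continuous on $[0,\infty)\times[-a,b]$. In the interior, both solve the backward equation. Hence $\phi(\tau)=U(0,0)+\int_0^\tau U_x\,dW$, and $U_x(t\wedge\tau,X(t\wedge\tau))$ is a bounded martingale. The Itô isometry and optional stopping give

$$
\mathbb E_m\Big[\phi(\tau)\int_0^\tau w\,dW\Big]=\mathbb E_m\int_0^\tau w(t)U_x(t,X(t))\,dt=\mathbb E_m[\tau\bar w(\tau)U_x(\tau,C)].
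$$

At the two boundaries,

$$
\begin{aligned}
\sum_c\partial_xg_c(\zeta,b)&=-e^{-m^2\zeta/2}[n_0(\zeta)+e^{-mL}n_1(\zeta)],\\
\sum_c\partial_xg_c(\zeta,-a)&=e^{-m^2\zeta/2}[n_0(\zeta)+e^{mL}n_1(\zeta)].
\end{aligned}
$$

Insert these into $U_x(q,c)$, integrate against $f_m(q,c)$, and set $t=q+\zeta$. ∎

*Proof of Theorem 4.2.* If $v$ is static, then $\beta=0$ because $\mathbb E[W(\tau)\mid v]=0$.

For general $v$, the intercept component of $\beta$ is zero. By (9), the remaining components equal $\partial_mF$, where $F(m,\delta)=\mathbb E[\bar v(\tau)]$. Define

$$
\Delta(q,t)=\mathbb E\big[\bar v(q)^\top(\bar v(q)-\bar v(t))\big]=\tfrac12[\psi(q)-\psi(t)]+\tfrac12\mathbb E|\bar v(q)-\bar v(t)|^2.\tag{11}
$$

By (9) and Lemma 4.4, applied conditionally on $v$,

$$
Q(m):=\sum_j\partial_{\delta_j}F_j(m,0)=\mathbb E_m\Big[\bar v(\tau)^\top\!\int_0^\tau v\,dW\Big]=\iint_{q<t}k_m\Delta\,dq\,dt.\tag{12}
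$$

Wald's identity gives $m\,\mathbb E_m\tau=\mathbb E_mC\le b$. Therefore

$$
|Q(m)|\le K(\mathbb E_m\tau)^{1/2}\le Km^{-1/2}\qquad(m>0).\tag{13}
$$

Now suppose that $\beta\equiv0$ for a given $(a,b)$. Then $F$ does not depend on $m$, so $Q$ is constant, and (13) forces $Q\equiv0$. Put

$$
\chi_\pm(t)=\int_0^tk^\pm(q,t)\Delta(q,t)\,dq.
$$

Since $q|\Delta(q,t)|\le K(t-q)$, (10) shows that $\chi_\pm$ are integrable. They are also continuous, by the substitution $q=ut$ and dominated convergence. In terms of their Laplace transforms,

$$
Q(m)=e^{mb}\,\widehat\chi_+(m^2/2)-e^{-ma}\,\widehat\chi_-(m^2/2).
$$

The equations $Q(m)=Q(-m)=0$ form a linear system with determinant $-2\sinh(mL)$, so both transforms vanish. We have shown that

$$
\beta\equiv0\quad\Longrightarrow\quad\chi_+(t)=\chi_-(t)=0\ \text{ for every }t>0.\tag{14}
$$

*Part 1.* For fixed $t$, the number $\chi_+(t)$ is an analytic function of $(a,b)$. To see this, allow complex $a,b$ with arguments in $(-\pi/8,\pi/8)$. Every nonzero point $y$ of the form $a+2jL$, $b+2jL$ or $jL$ then satisfies $\operatorname{Re}y^2\ge|y|^2/\sqrt2$. By the first series in (6), $k^+$ is holomorphic in $(a,b)$ and is bounded by $Kq(t-q)^{-3/2}$, locally uniformly. The same bound holds as $a\to\infty$ along the real axis.

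By (14), it suffices to find one $t$ for which this analytic function is not identically zero. Suppose there is none. Letting $a\to\infty$ gives

$$
\int_0^te^{-b^2/(2q)}\,q^{-1/2}(t-q)^{-3/2}\Delta(q,t)\,dq=0\qquad\text{for all }b,t>0.
$$

This is a Laplace transform in the variable $1/(2q)$, so the continuous function $\Delta$ vanishes. Then (11) gives

$$
\psi(t)-\psi(q)=\mathbb E|\bar v(t)-\bar v(q)|^2\le K(t-q)^2/q^2.
$$

Hence $\psi'=0$, and the middle term is zero. Thus $\bar v$ is almost surely constant in time, which means that $v$ is static.

*Part 2.* Let $t_*$ be the first point at which $\psi$ attains its minimum over $(0,t_0]$. It exists by the hypothesis. By (11), $\Delta(q,t_*)>0$ for all $q<t_*$. By (10), $\chi_+(t_*)+\chi_-(t_*)>0$, so (14) gives $\beta\not\equiv0$.

*Part 3.* Here $\widetilde\delta-\delta=(H^{-1})_{22}\,\partial_mF(m,\delta)$, and $(H^{-1})_{22}>0$. Since $\partial_mF$ is analytic and nonzero, the set of $\delta$ with $\partial_mF(\cdot,\delta)\equiv0$ is discrete.

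As $m\to\pm\infty$, we have $\tau\to0$ almost surely, so $F(m,\delta)\to\mathbb Ev(0)$ in both directions. The derivative of a nonconstant function with equal limits at $\pm\infty$ takes both signs. ∎

*Proof of Theorem 4.3.* For each rating pair $r$, of probability $p_r>0$, define $F_r$, $Q_r$ and $\psi_r$ as above, using the conditional law of $v=s$ given $r$. Then $\beta_2(\theta)=\sum_rp_rR\,\partial_mF_r(\theta_1D,\theta_2R)$, and

$$
\Lambda(x):=\partial_{\theta_2}\beta_2(x,0)=\sum_rp_rR^2Q_r'(xD).
$$

The map $(\kappa,\eta)\mapsto\theta$ is a diffeomorphism onto its image for $\kappa>0$. It therefore suffices to prove $\Lambda\not\equiv0$.

First let $a=b$. Then $k_m=2\sinh(mb)e^{-m^2t/2}k^+$ is odd in $m$ and positive for $m>0$. So $Q_r$ is odd. For $m\ge0$, we combine (11) and (12), and then apply Lemma 4.4 with $w=1$ and (9):

$$
Q_r(m)\ge\tfrac12\iint_{q<t}k_m(q,t)[\psi_r(q)-\psi_r(t)]\,dq\,dt=\tfrac12\frac{d}{dm}\mathbb E_m\psi_r(\tau).
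$$

Put $I_r(y)=\int_0^yQ_r(m)\,dm$. Since $\psi_r(0+)=1$,

$$
\liminf_{y\to\infty}I_r(y)\ge\tfrac12\,[1-\mathbb E_0\psi_r(\tau)]\ge0.\tag{15}
$$

The last inequality is strict if a saccade has positive probability given $r$.

If $\Lambda\equiv0$, integrating twice from $0$ gives, for $x>0$,

$$
\frac{x^2}{2}\sum_{r:D=0}p_rR^2Q_r'(0)+\sum_{r:D\ne0}p_r\frac{R^2}{D^2}I_r(x|D|)=0.
$$

By (13), the second sum is $O(\sqrt x)$. The coefficient of $x^2$ must therefore vanish, and then so must the second sum. This contradicts (15), because some $r$ with $DR\ne0$ allows a saccade.

Finally, fix $x$ with $\Lambda(x)\ne0$ at $b=L/2$, and vary $b$ with $L$ fixed. In a complex neighborhood of any point of $(0,L)$, the functions $\Theta(b,q)$ and $\Theta(L-b,q)$ are holomorphic in $b$ and bounded by $Ke^{-2\lambda q}$. By (12), $\Lambda(x)$ is analytic in $b\in(0,L)$, so its zeros are discrete. ∎

### 4.3. Direction of the Bias

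We now allow $a=\infty$. Consider the drift $\mu v(t)$, with a scalar covariate $v$ and a single unknown $\mu$.

**Theorem 4.5.** *Suppose that $v$ is not static and that $\bar v$ is almost surely positive and nonincreasing. The TADA estimator converges almost surely to a limit $\widetilde\mu>\mu$ in each of the following cases:*

1. *$a=\infty$ and $\mu\in\mathbb R$, provided that $\tau<\infty$ almost surely and $H<\infty$;*
2. *$b\le a<\infty$ and $\mu>0$.*

*If $a=\infty$ and $\int_0^tv\le T$ for all $t$ and a constant $T$, the provisos in case 1 hold automatically and $\widetilde\mu>\max\{\mu,b/T\}$. In case 2, if $\bar v$ is positive and nondecreasing instead, then $\widetilde\mu<\mu$.*

The choice $v=\mathbf 1_{[0,T]}$ gives (2). The proof rests on one lemma, which uses the path exchange idea of Karlin and McGregor (1959).

**Lemma 4.6.** *Let $X=M+W$, where $M$ is deterministic and continuous, $M(0)=0$, and $2M(q)>b-a$ for $0<q\le t$. Then $\mathbb E[W(t);\tau>t]<0$.*

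*Proof of Lemma 4.6.* Let $A$ be the set of paths that stay strictly between $-a-M$ and $b-M$ on $[0,t]$. Let $W'$ be an independent copy of $W$, and put $E=\{W\in A,\ -W'\in A\}$.

Exchange $W$ and $W'$ after their last meeting before time $t$. This preserves their joint law, because it fixes $W+W'$ and flips the last excursion of the independent process $W-W'$.

On $E\cap\{W(t)>W'(t)\}$, after the last meeting we have

$$
-a-M\le M-b<W'<W<b-M\le M+a.
$$

The exchange therefore maps this event injectively into $E\cap\{W(t)<W'(t)<b-M(t)\}$, and it negates $W(t)-W'(t)$. The event $E\cap\{W'(t)>b-M(t)\}$ lies outside the image. It has positive probability, and $W(t)<W'(t)$ on it. Hence

$$
0>\mathbb E[W(t)-W'(t);E]=2\,\mathbb P(W\in A)\,\mathbb E[W(t);W\in A].\qquad∎
$$

*Proof of Theorem 4.5.* In both cases, (5) and the strong law give $\widetilde\mu=\mu+\beta/H$. Lemma 4.6 applies conditionally on $v$, with $M(t)=\mu t\bar v(t)$. By optional stopping,

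$$
w(t):=\mathbb E[W(\tau);\tau\le t\mid v]=-\mathbb E[W(t);\tau>t\mid v]>0.
$$

Writing $\bar v(\tau)=\bar v(N)-\int_\tau^N\bar v'(t)\,dt$, we obtain

$$
\mathbb E[\bar v(\tau)W(\tau);\tau\le N\mid v]=\bar v(N)w(N)-\int_0^N\bar v'(t)w(t)\,dt.
$$

The variable $\bar v(\tau)W(\tau)=C\bar v(\tau)-\mu\tau\bar v(\tau)^2$ is integrable. Letting $N\to\infty$ gives $\beta\ge\mathbb E\int_0^\infty|\bar v'|w\,dt>0$.

When $a<\infty$, we have $w(N)\to0$. The same identity then gives $\beta<0$ for nondecreasing $\bar v$.

If $a=\infty$ and $t\bar v(t)\le T$, then $M$ is bounded, so $\tau<\infty$. Also $H<T\,\mathbb E\bar v(\tau)$, where strictness holds because $\tau$ is arbitrarily small with positive probability. Thus $\widetilde\mu=b\,\mathbb E\bar v(\tau)/H>b/T$. ∎

### 4.4. Size of the Bias with Many Fixations

One might expect time averaging to become accurate when gaze switches many times per trial. To test this, we run the aDDM with fixation process $s(t/\varepsilon)$ and let $\varepsilon\to0$. We assume that $s$ is independent of the ratings and satisfies

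$$
\mathbb Es(t)=0,\qquad\big\|\mathbb E[s(t)\mid s(u),\,u\le q]\big\|_2\le Ke^{-(t-q)/K}\ \ (q\le t),\qquad\lim_{t\to\infty}t\,\mathbb E\bar s(t)^2=\varsigma^2>0.\tag{16}
$$

These conditions hold for independent gamma fixation durations with a fair first fixation (Appendix C). Define

$$
\gamma(m)=\mathbb E_m\Big[\frac{C\,W(\tau)}{\tau}\Big]=\mathbb E_m\Big[\frac{C^2}{\tau}\Big]-m\,\mathbb E_mC,\qquad\Gamma=\frac{\mathbb E[R^2\gamma(\theta_1D)]}{\mathbb E[R^2]}.
$$

**Theorem 4.7.** *Assume (16). Fit the aDDM by TADA, with the drift coefficients ranging over $\mathbb R^2$ and the boundaries over a compact set $\mathcal B\subset(0,\infty)^2$ that contains $(a,b)$. There are deterministic numbers $e_\varepsilon\to0$ such that, almost surely,*

$$
\limsup_{n\to\infty}\big|(\widehat\theta_{1,n},\widehat\theta_{2,n},\widehat a_n,\widehat b_n)-(\theta_1,\Gamma\theta_2,a,b)\big|\le e_\varepsilon.
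$$

*Moreover, $\Gamma>1$. In particular, for every $\kappa>0$ and $0\le\eta<1$, the limiting estimates of $\kappa$ and $\eta$ are*

$$
\kappa^*=\theta_1+\Gamma\theta_2>\kappa,\qquad\eta^*=\frac{1+\eta-\Gamma(1-\eta)}{1+\eta+\Gamma(1-\eta)}<\eta.\tag{17}
$$

*If $a=b$, then $\Gamma\le2G=1.8319\ldots$, where $G$ is Catalan's constant, and $\Gamma\to2G$ as $\kappa\to0$.*

The factor $\Gamma$ does not depend on the law of the fixations. The proof uses two lemmas.

**Lemma 4.8.** *For all $m,a,b$ we have $\gamma(m)>1$. If $a=b$, then $\gamma(m)=\gamma_0(|m|b)$, where*

$$
\gamma_0(y)=\cosh y\int_y^\infty\frac{x\,dx}{\cosh x}-y\tanh y
$$

*decreases strictly from $2G$ to $1$ on $[0,\infty)$.*

*Proof of Lemma 4.8.* The probability of the upper boundary under drift $x$ is $p(x)=e^{bx}\sinh(ax)/\sinh(Lx)$, which is strictly increasing. Optional stopping of exponential martingales gives $\mathbb E_m[e^{-u\tau};C=b]=e^{b(m-x)}p(x)$, where $x=\sqrt{m^2+2u}$. Integrating over $u>0$,

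$$
\mathbb E_m\Big[\frac{C^2}{\tau};C=b\Big]=b^2\int_{|m|}^\infty xe^{b(m-x)}p(x)\,dx.\tag{18}
$$

Since $p(x)>p(|m|)$, this exceeds $(1+|m|b)\,\mathbb P_m(C=b)$. The same argument applies to the lower boundary. Thus $\gamma(m)>1+\mathbb E_m|mC|-\mathbb E_m[mC]\ge1$.

For $a=b$, (18) gives the stated formula. Expanding $1/\cosh x=2\sum_{j\ge0}(-1)^je^{-(2j+1)x}$ gives $\gamma_0(0)=2G$ and $\gamma_0(\infty)=1$. Finally, $\gamma_0'(y)=-\omega(y)\sinh y$, where

$$
\omega(y)=\frac{y+\tanh y+y\cosh^{-2}y}{\sinh y}-\int_y^\infty\frac{x\,dx}{\cosh x},\qquad
\omega'(y)=\frac{\sinh2y-2y\cosh2y}{\sinh^2y\,\cosh^3y}<0.
$$

Since $\omega(\infty)=0$, we have $\omega>0$. ∎

**Lemma 4.9.** *Assume (16), let the drift be $m+\delta s(t/\varepsilon)$, and put $S(t)=\int_0^ts(q/\varepsilon)\,dq$. As $\varepsilon\to0$, the law of $(\tau,C)$ converges in total variation to $f_m$. For every measurable $\phi$ with $|\phi(t,c)|\le K(1+1/t)$,*

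$$
\frac1\varepsilon\mathbb E\Big[\frac{S(\tau)^2}{\tau}\Big]\to\varsigma^2,\qquad\frac1\varepsilon\mathbb E[S(\tau)\phi(\tau,C)]\to\varsigma^2\delta\,\mathbb E_m[W(\tau)\phi(\tau,C)].
$$

The proof is in Appendix B.

*Proof of Theorem 4.7.* For a candidate $(a',b')\in\mathcal B$, let $C'$ equal $b'$ or $-a'$ according to the observed choice. Write $f_0^{a',b'}$ for the corresponding driftless FPTD. The leading terms of the two series in (6) give $|\log f_0^{a',b'}(t,c)|\le K(t+1/t)$, uniformly on $\mathcal B$.

The variables $\tau+1/\tau$ are uniformly integrable in $\varepsilon$. This follows from (8) and from the bound $\mathbb P(\tau\le t)\le Ke^{-1/(Kt)}$, which holds because the drift is bounded.

Maximize the average TADA log-likelihood over the drift coefficients. By the uniform strong law, the result converges almost surely, uniformly on $\mathcal B$, to

$$
\mathcal L_\varepsilon(a',b')=\mathbb E\log f_0^{a',b'}(\tau,C')+\tfrac12y^\top H^{-1}y,\qquad y=\big(\mathbb E[DC'],\ \mathbb E[RC'S(\tau)/\tau]\big)^\top.
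$$

The maximizing coefficients converge uniformly to $H^{-1}y$.

Apply Lemma 4.9 for each rating pair. Let $\mathbb E^0$ denote expectation in the model with drift $\theta_1D$. We obtain

$$
H_{11}\to\mathbb E^0[D^2\tau],\qquad
\frac{H_{12}}{\varepsilon}\to\varsigma^2\theta_2\,\mathbb E^0[DR^2W(\tau)]=0,\qquad
\frac{H_{22}}{\varepsilon}\to\varsigma^2\,\mathbb E[R^2],
$$

$$
y_1\to\mathbb E^0[DC'],\qquad\frac{y_2}{\varepsilon}\to\varsigma^2\theta_2\,\mathbb E^0[R^2C'W(\tau)/\tau].
$$

These limits are uniform on $\mathcal B$, since $y$ is linear in $(a',b')$. Consequently,

$$
H^{-1}y\to\Big(\frac{\mathbb E^0[DC']}{\mathbb E^0[D^2\tau]},\ \theta_2\frac{\mathbb E^0[R^2C'W(\tau)/\tau]}{\mathbb E[R^2]}\Big)^\top.\tag{19}
$$

Since $y_2\to0$, the function $\mathcal L_\varepsilon$ converges uniformly to

$$
\mathcal L_0(a',b')=\mathbb E^0\log f_0^{a',b'}(\tau,C')+\frac{\mathbb E^0[DC']^2}{2\,\mathbb E^0[D^2\tau]}.
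$$

This is the expected log-likelihood of the correctly specified model with drift $\theta_1'D$, maximized over $\theta_1'$. That model identifies its boundaries, because $-2t\log f_m(t,c)\to c^2$ as $t\downarrow0$. By the information inequality, the continuous function $\mathcal L_0$ has its unique maximum at $(a,b)$.

All maximizers of $\mathcal L_\varepsilon$ therefore tend to $(a,b)$. At that point, (19) equals $(\theta_1,\Gamma\theta_2)^\top$, by Wald's identity and the definition of $\Gamma$. The remaining claims follow from (3) and Lemma 4.8. ∎

## 5. Numerical Examples

We evaluate $\Gamma$ from (18) and compare it with the simulations reported by Liu et al. (2026). Those simulations have few fixations per trial, so the comparison is an illustration of Theorem 4.7 and not a consequence of it.

### 5.1. DDM with Alternating Drifts

Their two-boundary example has $a=1.3$, $b=1.7$ and drifts $0.1\pm0.9$, with about 3.8 fixations per trial. This is (3) with $D=R=1$, and $\Gamma=\gamma(0.1)\approx1.83$.

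| | True value | Limit in Theorem 4.7 | Reported TADA estimate |
|---|---|---|---|
| Drift while fixating A | 1 | 1.75 | 1.684 |
| Drift while fixating B | −0.8 | −1.55 | −1.478 |

### 5.2. Attentional DDM

Their recovery study has $\kappa=0.5$, $a=2.5$, $b=1.5$ and ratings uniform on $\{1,\dots,5\}$, which we take to be independent. They report negative estimates of $\eta$ when the true value is below about $0.2$. At $\eta=0.2$ we find $\Gamma\approx1.51$, and (17) gives $\eta^*\approx0.00$.

They also observe that unequal boundaries can reverse a comparison between two populations. In the limit of many fixations this follows from Lemma 4.8. For $a=b$, the factor $\Gamma$ decreases strictly in $b$. So of two otherwise identical populations with $\eta<1$, the less cautious one has the smaller $\eta^*$. By continuity, this remains true when its true $\eta$ is slightly larger.

## 6. Conclusion

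TADA is inconsistent at almost every parameter of a two-boundary regression model unless the covariates are constant within trials, in which case it is exact. It is also inconsistent at almost every parameter of the aDDM. The bias has no universal sign, but with many fixations it always exaggerates the attentional effect. In that limit, $\Gamma$ depends only on the ratings and on parameters that TADA recovers, so dividing $\widehat\theta_2$ by the plug-in estimate of $\Gamma$ removes the limiting bias.

Our results assume constant boundaries, observed decision times and covariates independent of the noise. With few fixations, the correction is only approximate, and the exact likelihood (Liu et al., 2025) remains preferable.

## Appendix A. Proof of Theorem 4.1

*Part 1.* By Girsanov's theorem, the law of $\tau$ given $z$ is equivalent to Lebesgue measure on $(0,\infty)$. Thus $\xi^\top H\xi=0$ forces $\xi^\top\bar z\equiv0$ almost surely, and hence $\xi=0$. Now apply the strong law to (5), using (8) and the identity $C=\tau\bar z(\tau)^\top\theta+W(\tau)$.

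*Part 2.* Put $N=\int_0^\tau z\,dW$ and $\Sigma=\int_0^\tau zz^\top dt$. Since $\tau$ is finite under every parameter, Girsanov's theorem gives

$$
\mathbb E_{\theta+\xi}[\Phi]=\mathbb E_\theta\big[\Phi\,e^{\xi^\top N-\xi^\top\Sigma\xi/2}\big].
$$

By (8), $\tau$ has an exponential moment. So does $|N|$, because Cauchy–Schwarz and the exponential supermartingale give $\mathbb Ee^{uN_j}\le(\mathbb Ee^{2u^2\Sigma_{jj}})^{1/2}$. The right side of the display is therefore holomorphic for complex $\xi$ near $0$, and differentiating it gives (9). Analyticity of $\beta=\mathbb E[C\bar z(\tau)]-H\theta$ follows.

*Part 3.* A joint maximizer satisfies (5), with each $C_i$ replaced by the corresponding fitted boundary. If the fitted boundaries converge in probability to the true ones, then $\widehat\theta_n$ converges in probability to $\widetilde\theta\ne\theta$. ∎

## Appendix B. Proof of Lemma 4.9

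**Step 1: an integral equation.** We derive a Volterra system of the type introduced by Buonocore et al. (1990), built here from the constant-drift FPTDs.

Put $K_0=1+|\delta|$. Let $h$ be deterministic and $K_0$-Lipschitz, with $h(0)=0$. Let $f^h$ be the FPTD of $X(t)=mt+h(t)+W(t)$, which exists by Girsanov's theorem. We claim that, for almost every $t$,

$$
f^h(t,c)=g_c(t,h(t))-\sum_{c'}\int_0^tf^h(q,c')\,g_c\big(t-q,\,c'+h(t)-h(q)\big)\,dq.\tag{B.1}
$$

For a smooth $\varphi$ with compact support in $t$, set

$$
V(q,x)=\sum_c\int_q^\infty\varphi(t,c)\,g_c\big(t-q,\,x+h(t)-h(q)\big)\,dt.
$$

The function $(q,y)\mapsto V(q,y+h(q))$ solves the backward equation with drift $m$ wherever $y+h(q)\in(-a,b)$. Indeed, its integrand does, and there the integrand and its $(q,y)$-derivatives vanish as $t\downarrow q$. So $V(q,X(q))$ is a local martingale before $\tau$.

Let $V_0$ be the same expression with $h=0$. By (7), the integrand of $V-V_0$ is bounded by $K(t-q)^{-1/2}$. Hence $V-V_0$ is bounded and continuous up to the boundaries, where it equals $V$. In the interior, $V_0(q,x)$ is the constant-drift expectation of $\varphi(q+\tau,C)$ from $x$, so it tends to $\varphi$ at the boundaries.

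Optional stopping now gives $V(0,0)=\mathbb E[\varphi(\tau,C)+V(\tau,C)]$. This is (B.1) integrated against $\varphi$.

**Step 2: linearization.** Fix $0<h_0\le\frac12\min(a,b)$, and let $T_h$ be the first time that $|h|=h_0$. For $t<T_h$ and $\zeta=t-q$, the kernel in (B.1) is bounded by

$$
K|h(t)-h(q)|\,\zeta^{-3/2}e^{-2\lambda\zeta}\le K\min(K_0\zeta,2h_0)\,\zeta^{-3/2}e^{-2\lambda\zeta}.
$$

For small $h_0$, chosen independently of $h$, the integral operator on $(0,T_h)$ has norm at most $1/2$. This holds both in $L^1$ and in the norm $\sup_te^{\lambda t}|f(t)|$. The Neumann series then gives $f^h(t,c)\le Ke^{-\lambda t}$ for almost every $t<T_h$.

Define

$$
\dot f[h](t,c)=h(t)\,\partial_xg_c(t,0)-\sum_{c'}\int_0^tf_m(q,c')\,\partial_xg_c(t-q,c')\,[h(t)-h(q)]\,dq,
$$

$$
J_k(t)=|h(t)|^k+\int_0^t\frac{|h(t)-h(q)|^k}{(t-q)^{1+k/2}}e^{-\lambda(t-q)}\,dq,\qquad k=1,2.
$$

Then $|\dot f[h]|\le Ke^{-\lambda t}J_1(t)$ for all $t$. For almost every $t<T_h$, Taylor's formula in (B.1) and the bounds (7) give

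$$
|f^h-f_m|\le Ke^{-\lambda t}J_1(t),\tag{B.2}
$$

$$
|f^h-f_m-\dot f[h]|\le Ke^{-\lambda t}\Big(J_2(t)+\int_0^tJ_1(q)\frac{|h(t)-h(q)|}{(t-q)^{3/2}}e^{-\lambda(t-q)}\,dq\Big).\tag{B.3}
$$

Take $h(t)=xt$ and let $x\to0$. The right side of (B.3) is $O(x^2)$, so for the identity function $\mathrm{id}(t)=t$,

$$
\dot f[\mathrm{id}](t,c)=\partial_mf_m(t,c)=(c-mt)f_m(t,c).\tag{B.4}
$$

**Step 3: moments of $S$.** First take $\varepsilon=1$, fix $q$, and put $Y(t)=S(t)-S(q)$. By (16),

$$
\mathbb EY(t)^4=12\iint_{q<u<u'<t}\mathbb E[Y(u)^2s(u)s(u')]\,du\,du'\le K(t-q)\sup_{q\le u\le t}\|Y(u)\|_4^2.
$$

Hence $\|Y(t)\|_4^2\le K(t-q)$. For general $\varepsilon$, rescaling and dyadic chaining give, with $S^*(t)=\sup_{q\le t}|S(q)|$,

$$
\|S(t)-S(q)\|_4\le K\min\big(t-q,\sqrt{\varepsilon(t-q)}\big),\qquad\|S^*(t)\|_4\le K\sqrt{\varepsilon t}.\tag{B.5}
$$

Condition (16) also gives $|\mathbb E[s(u)s(u')]|\le Ke^{-|u-u'|/K}$. In particular, $\mathbb E[S(q)(S(t)-S(q))]=O(\varepsilon^2)$. Since $\mathbb ES(t)^2/\varepsilon\to\varsigma^2t$, for $0\le q<t$ we obtain

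$$
\big|\mathbb E[S(t)(S(t)-S(q))]\big|\le K\varepsilon(t-q),\qquad\varepsilon^{-1}\mathbb E[S(t)(S(t)-S(q))]\to\varsigma^2(t-q).\tag{B.6}
$$

**Step 4: the limits.** Condition on $s$ and take $h=\delta S$. Let $\varepsilon<1/2$ and $\ell=\log(1/\varepsilon)$. By (B.5) and the Minkowski and Hölder inequalities, $\|J_1(t)\|_4\le K\ell\sqrt{\varepsilon(1+t)}$, and the bracket in (B.3) has $L^2$ norm at most $K\varepsilon\ell^2(1+t)$.

Also $\mathbb P(T_h\le t)\to0$ for each $t$. Since $f^h$ and $f_m$ are probability densities, (B.2) gives convergence in total variation.

The two expectations in the lemma are

$$
\mathbb E\sum_c\int_0^\infty\frac{S(t)^2}{t}f^h(t,c)\,dt,\qquad\mathbb E\sum_c\int_0^\infty S(t)\phi(t,c)f^h(t,c)\,dt.
$$

Replace $f^h$ by $f_m$ in the first and by $f_m+\dot f[h]$ in the second. Both errors are $o(\varepsilon)$:

- On $\{t<T_h\}$, they are $O(\varepsilon^{3/2}\ell^2)$, by (B.2), (B.3), (B.5) and Cauchy–Schwarz.
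- On $\{t\ge T_h\}$, both $t$ and $S^*(t)$ are at least $h_0/K_0$. So $S(t)^2/t+|S(t)\phi(t,c)|\le KS^*(t)^3$. By (8), the contributions of $f^h$ and $f_m$ are at most $K\sum_{j\ge1}\rho^{j-1}\mathbb ES^*(j)^3=O(\varepsilon^{3/2})$. By Hölder's inequality, the contribution of $\dot f[h]$ is $O(\varepsilon^2\ell)$.

The first limit now follows because $\mathbb ES(t)^2/(\varepsilon t)\to\varsigma^2$ boundedly.

In the second expectation, the term with $f_m$ vanishes because $\mathbb ES(t)=0$. By (B.6),

$$
\varepsilon^{-1}\mathbb E\big[S(t)\dot f[h](t,c)\big]\to\varsigma^2\delta\,\dot f[\mathrm{id}](t,c),
$$

and the left side is bounded in absolute value by $K\sqrt t\,e^{-\lambda t}$. Dominated convergence and (B.4) complete the proof, since $W(\tau)=C-m\tau$ under $\mathbb E_m$. ∎

## Appendix C. Renewal Fixations Satisfy (16)

Let the fixations alternate, with the first chosen by a fair coin. Let their durations be independent copies of a variable $\xi$ that has a density and an exponential moment. Symmetry gives $\mathbb Es(t)=0$.

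We use two facts about a bounded regenerative process whose cycle length has a density and an exponential moment (Asmussen, 2003, Chapters VI and VII). First, its mean converges exponentially fast to its long-run average. Second, if that average is zero, the variance of its integral over $[0,t]$, divided by $t$, converges to the variance of one cycle integral divided by the mean cycle length.

Here a cycle consists of two fixations, so the second fact gives $\varsigma^2=\operatorname{Var}(\xi)/\mathbb E\xi>0$.

Let $q+B_q$ be the time of the first saccade after $q$. By the first fact, the conditional mean of $s(t)$, given the path up to $q+B_q$, is at most $K\min(1,e^{-(t-q-B_q)/K})$ in absolute value. The renewal measure of unit intervals is bounded, so $B_q$ has an exponential tail, uniformly in $q$. This gives the middle condition in (16). ∎
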